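\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\tmax}{\theta_{\max}}
\newcommand{\mbff}{\mathbf{f}}
\newcommand{\mbfp}{\mathbf{p}}
\newcommand{\mbfr}{\mathbf{r}}
\newcommand{\mbfx}{\mathbf{x}}

\title{A Greedy Proof of the Rounding Theorem for\\ Security Games with General Defending Requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a security game with general defending requirements, each of $n$ targets is protected only if the resource it receives reaches its own threshold.
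Bai et al.\ (IJCAI 2022) proved that, without resource sharing, a mixed strategy can match any fractional strategy if it is given extra resource equal to the largest threshold.
Their proof is a two-phase construction that takes $O(n^3\log n)$ operations and uses $O(n^2)$ pure strategies.

We prove this theorem, including its algorithmic part, with one rule borrowed from load balancing: take the targets in any order, and add each one to the pure strategies that currently use the least resource.
The analysis consists of one invariant and an averaging step.
The algorithm takes $O(n^2)$ operations and uses at most $n+1$ pure strategies.
\end{abstract}

\section{Introduction}

In a Stackelberg security game, a defender announces how a total resource $R$ will be spread over $n$ targets, and an attacker then picks the target with the largest expected loss.
Attacking target $u$ causes loss $\alpha_u$ unless $u$ holds at least $\theta_u$ units of resource.
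A deterministic allocation is a \emph{pure strategy}, and a lottery over allocations is a \emph{mixed strategy}.
A convenient relaxation is the \emph{fractional strategy}, which credits a target holding part of its threshold with the same part of full protection.

When all thresholds equal $1$ and $R$ is an integer, the relaxation is exact~\citep{kiekintveld,korzhyk}.
\citet{bai22} observed that this fails for general thresholds, as in the following instance.

\begin{example}\label{ex:gap}
Let targets $a,b,c$ have thresholds $2,3,2$ and values $4,3,4$, and let $R=3$.
Giving one unit to each target protects the fractions $1/2,1/3,1/2$, so every fractional loss is $2$.
No mixed strategy does as well: these fractions sum to $4/3$, while a pure strategy defends at most one target.
\end{example}

They showed that finding an optimal mixed strategy is \textsf{NP}-hard.
Their main theorem is that, when targets do not share resources, an additional $\tmax=\max_u\theta_u$ units of resource always close the gap, and that the mixed strategy can be computed in polynomial time.\footnote{Theorem~2 and Lemma~3 of the arXiv version, to which our descriptions refer. There is also a journal version~\citep{bai25}, whose full text we have not compared.}
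The proof reduces a residual vector in two phases.
The second phase needs a cycle-finding subroutine to handle ties, and a further case analysis shows that the probabilities spent do not exceed $1$.
This suggests a question.

\smallskip
\emph{Can the mixed strategy be built directly, one target at a time?}

\subsection{Our Contributions}

Write $\opt_m(R)$ and $\opt_f(R)$ for the smallest losses that mixed and fractional strategies achieve with resource $R$.
All our results concern the \emph{isolated model}, which has no resource sharing.
With sharing, the theorem is false~\citep{bai22}.

\paragraph{A Short Proof.}
We reprove that $\opt_m(R)\le\opt_f(R-\tmax)$ for all $R\ge\tmax$ (Theorem~\ref{thm:main}).
To defend target $u$ with probability $f_u$, we add it to the cheapest $f_u$ fraction of the current lottery.
No outcome then gets more than $\tmax$ ahead of another, so none exceeds the average by more than $\tmax$.
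Section~\ref{ssec:proof} spells out these two sentences and uses no outside result.

\paragraph{Support and Running Time.}
Each target creates at most one new outcome.
Hence the support drops from $O(n^2)$ to $n+1$, and the cost of rounding drops from $O(n^3\log n)$ to $O(n^2)$ operations.

\smallskip
Section~\ref{sec:prelim} fixes the notation, and Sections~\ref{ssec:bound} and~\ref{ssec:proof} prove the theorem.
Section~\ref{ssec:more} recovers the exact result for uniform thresholds and shows that the term $\tmax$ cannot be reduced in general.

\subsection{Other Related Works}

The closest alternative proof that we know is in participatory budgeting.
\citet[Theorem~3.2]{aziz} adapt the dependent rounding of \citet{gandhi} to preserve marginals while missing the budget by at most one project, and they note that reserving the largest cost meets a hard budget.
This implies the inequality of Theorem~\ref{thm:main}.
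Their proof moves two fractional coordinates at a time at random, verifies that expectations and total cost are preserved, and treats the last coordinate separately.
It samples from a lottery that may be exponentially large, so an explicit small support needs a further argument.

Another known approach to such guarantees sorts the items by size, cuts their fractional mass into unit slots, selects one item per slot, and charges each slot to the preceding one~\citep{shmoys,budish}.
The selection generally uses the integrality of a matching or flow polytope.
For a single budget, the systematic sampling of \citet{madow} can take its place, and this also gives linear support.
Our proof needs no random process, no ordering of thresholds, no slots and no charging.
Its marginals and support size are immediate from the construction.

The greedy rule itself is old.
Serving the least loaded machine and comparing it with the average is the argument of \citet{graham}.
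When all $f_u$ are multiples of $1/N$, our task is a case of permuting the entries within the columns of an $N$-row matrix to keep the row sums small~\citep{hsu,coffman}, where it is standard to give the large entries of each new column to the lightest rows.
Serving a request on a lowest quantile of the resource consumed, with randomization at the boundary, is the rule of the ``conservative magician'' of \citet{alaei}.
Our contribution is the observation that this rule proves the whole theorem of Bai et al.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of \citet{bai22}.
There is a set $V$ of $n\ge1$ targets, also called nodes.
Node $u$ has threshold $\theta_u>0$ and value $\alpha_u\ge0$.
In statements about polynomial time, the input is rational.

\begin{definition}[Pure Strategy]
A pure strategy with resource $R\ge 0$ is a nonnegative vector $\mbfr=(r_u)_{u\in V}$ with $\sum_u r_u\le R$.
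We set $x_u(\mbfr)=1$ if $r_u\ge\theta_u$, and $x_u(\mbfr)=0$ otherwise.
\end{definition}

\begin{definition}[Mixed Strategy]
A mixed strategy $(D,\mbfp)\in\Omega_m(R)$ is a distribution $\mbfp$ on a finite set $D$ of pure strategies with resource $R$.
Its defending status $\mbfx(D,\mbfp)$ has coordinates $x_u(D,\mbfp)=\sum_{\mbfr\in D}p(\mbfr)\,x_u(\mbfr)$.
Its defending result is $\max_u\,(1-x_u(D,\mbfp))\,\alpha_u$, and $\opt_m(R)$ is the minimum of this quantity over $\Omega_m(R)$.
\end{definition}

\begin{definition}[Fractional Strategy]
Viewed as a fractional strategy, a pure strategy $\mbfr$ has defending result $\max_u\,(1-\min\{r_u/\theta_u,1\})\,\alpha_u$.
The minimum of this quantity with resource $R$ is $\opt_f(R)$.
\end{definition}

Substituting $f_u=\min\{r_u/\theta_u,1\}$, and conversely $r_u=f_u\theta_u$, gives
\begin{equation}\label{eq:lp}
\opt_f(R)=\min\Big\{\max_{u\in V}\,(1-f_u)\,\alpha_u \;:\; \mbff\in[0,1]^V,\ \sum_{u\in V} f_u\theta_u\le R\Big\},
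\end{equation}
which is a linear program.

\section{Computation of Mixed Strategies}

\subsection{The Upper Bound for the Isolated Model}\label{ssec:bound}

Apart from the improved support size and operation count, the two statements below are those of \citet{bai22}.
The condition $R\ge\tmax$ only ensures that $\opt_f(R-\tmax)$ is defined.

\begin{theorem}\label{thm:main}
For every instance of the isolated model and every $R\ge\tmax$,
\[
\opt_m(R)\le\opt_f(R-\tmax).
\]
A mixed strategy in $\Omega_m(R)$ with defending result $\opt_f(R-\tmax)$ and at most $n+1$ pure strategies can be found in polynomial time.
\end{theorem}

\begin{lemma}\label{lem:round}
Let $\mbff\in[0,1]^V$ satisfy $\sum_u f_u\theta_u\le R-\tmax$.
In the isolated model, $O(n^2)$ operations suffice to construct $(D,\mbfp)\in\Omega_m(R)$ with $\mbfx(D,\mbfp)=\mbff$ and $|D|\le n+1$.
\end{lemma}

To obtain the theorem, solve~\eqref{eq:lp} with resource $R-\tmax$ and apply the lemma to the optimal $\mbff$.
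The resulting mixed strategy has defending result $\max_u(1-f_u)\,\alpha_u=\opt_f(R-\tmax)$.

\subsection{Proof of Lemma~\ref{lem:round}}\label{ssec:proof}

\paragraph{Notations.}
We identify a set $S\subseteq V$ with the allocation that gives $\theta_u$ to each $u\in S$ and nothing to the other nodes.
It defends exactly $S$, and the resource it uses is its \emph{load} $\theta(S)=\sum_{u\in S}\theta_u$.

\subsubsection{The Algorithm}

Algorithm~\ref{alg:greedy} keeps a list of sets with positive probabilities that sum to $1$.
To \emph{split} a set is to replace it by two adjacent copies that share its probability.

\begin{algorithm}[ht]
\caption{\textsf{LightestFirst}$(\mbff)$}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE start with the single set $\emptyset$, with probability $1$
\FOR{each node $u\in V$, in any order}
\STATE sort the list by load, lightest first
\STATE take the prefix of total probability exactly $f_u$, splitting one set if the cut falls inside it
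\STATE add $u$ to every set in this prefix
\ENDFOR
\STATE \textbf{return} the sets and their probabilities as $(D,\mbfp)$
\end{algorithmic}
\end{algorithm}

\subsubsection{Analysis}

Node $u$ is added to sets of total probability $f_u$, and later splits do not change this total.
Hence $\mbfx(D,\mbfp)=\mbff$.
Each node causes at most one split, so $|D|\le n+1$.

To bound the loads, we claim that at all times
\begin{equation}\label{eq:inv}
\theta(S)-\theta(T)\le\tmax\qquad\text{for all sets $S,T$ in the list.}
\end{equation}
This holds at the start, and sorting and splitting preserve it.
Adding $u$ increases $\theta(S)-\theta(T)$ only if $S$ is in the prefix and $T$ is not.
In that case the difference was at most $0$, so it becomes at most $\theta_u\le\tmax$.
This proves~\eqref{eq:inv}.

At the end, the expected load is $\sum_u f_u\theta_u\le R-\tmax$, so some $T\in D$ has $\theta(T)\le R-\tmax$.
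By~\eqref{eq:inv}, every $S\in D$ has $\theta(S)\le R$.
Thus $(D,\mbfp)\in\Omega_m(R)$.

\paragraph{Complexity.}
Store each set with its load.
After an iteration the prefix and the remainder are each still sorted, so the next sort is a merge.
Merging, finding the cut, copying one set and adding $u$ take $O(n)$ operations, for a total of $O(n^2)$.
All numbers have polynomial length, since loads are sums of thresholds and probabilities are multiples of $1/N$, where $N$ is the least common denominator of the $f_u$.\qed

\begin{example}
Take the thresholds $2,3,2$ and the vector $\mbff=(1/2,1/3,1/2)$ of Example~\ref{ex:gap}.
The table shows the list after each node, sorted by load.
\begin{center}
\upshape
\begin{tabular}{c|l|l|l}
\toprule
Node & Sets & Probabilities & Loads\\
\midrule
$a$ & $\emptyset,\ \{a\}$ & $1/2,\ 1/2$ & $0,\ 2$\\
$b$ & $\emptyset,\ \{a\},\ \{b\}$ & $1/6,\ 1/2,\ 1/3$ & $0,\ 2,\ 3$\\
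$c$ & $\{c\},\ \{a\},\ \{b\},\ \{a,c\}$ & $1/6,\ 1/6,\ 1/3,\ 1/3$ & $2,\ 2,\ 3,\ 4$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\subsection{Uniform Thresholds and Tightness}\label{ssec:more}

\citet{bai22} remark that their construction also recovers the exact result of \citet{korzhyk} for uniform thresholds.
So does ours.

\begin{lemma}
In the isolated model, if all thresholds equal $\tmax$ and $R\ge0$ is an integer multiple of $\tmax$, then $\opt_m(R)=\opt_f(R)$, and $n+1$ pure strategies suffice to attain this value.
\end{lemma}
\begin{proof}
Run Algorithm~\ref{alg:greedy} on an optimal solution of~\eqref{eq:lp} with resource $R$.
The defending status, the support bound and~\eqref{eq:inv} were established for every $\mbff\in[0,1]^V$.
If some load exceeded $R$, it would be at least $R+\tmax$, and by~\eqref{eq:inv} all loads would be at least $R$.
The expected load would then exceed $R$, a contradiction.
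Hence $\opt_m(R)\le\opt_f(R)$.

Conversely, $\theta_u x_u(\mbfr)\le r_u$ for every pure strategy $\mbfr$.
So the defending status of any mixed strategy in $\Omega_m(R)$ is feasible in~\eqref{eq:lp}, and $\opt_f(R)\le\opt_m(R)$.
\end{proof}

For arbitrary $R$, no smaller multiple of $\tmax$ works in Theorem~\ref{thm:main}.

\begin{lemma}
For every $\delta\in[0,1)$, there are an instance of the isolated model and a resource $R\ge\tmax$ with $\opt_m(R)>\opt_f(R-\delta\,\tmax)$.
\end{lemma}
\begin{proof}
Take two nodes with threshold $1$ and value $1$, and let $1+\delta<R<2$.
A pure strategy defends at most one node, so $\opt_m(R)\ge1/2$.
Dividing the resource equally gives $\opt_f(R-\delta)\le1-(R-\delta)/2<1/2$.
\end{proof}

\section{Conclusion and Future Works}

In the isolated model, the rounding theorem of Bai et al.\ follows from greedy load balancing on the outcomes of a lottery, with at most $n+1$ pure strategies.
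Our algorithm reproduces the fractional defending status exactly, whereas the defender only cares about the largest loss.
The experiments of \citet{bai22} come close to the optimal loss with far fewer pure strategies, and it would be useful to know the exact trade-off between support size and defending result.

\end{document}
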